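# Hiding Edges of Graphical Models from Low-Order Dependence Measures

Claude

*Autonomous unpublished manuscript*

**Abstract:** Borgelt and Kruse learn graphical models with cliques of size 3 from the values of a dependence measure on pairs of attributes, conditioned on at most one further attribute. We determine limits for all algorithms that see only such values. Among the $f$-divergence measures with $f$ analytic and finite at 0, only multiples of mutual information determine a perfect model with hypertree structure and cliques of size 3, even for strictly positive distributions. The same holds for cliques of size $k+1$ and at most $k-1$ conditioning attributes, for every $k\ge2$. For the $\chi^2$ measure, cliques of size 3 and $n\ge4$ attributes, the best guaranteed fraction of the attainable log-likelihood gain is exactly $6/(n(n-1))$, if arbitrary finite domains and zero probabilities are allowed. A random guess achieves this fraction. For possibilistic networks with cliques of size 3, a four-attribute example defeats every measure that ignores the names of attribute values.

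**Keywords:** Graphical Model, Learning from Data, Evaluation Measure, Lower Bound

## 1 Introduction

A graphical model describes a multidimensional distribution by a graph on its attributes. The cost of exact inference depends on the size of the cliques once this graph has been given hypertree structure, that is, made chordal [8]. For cliques of size 2 the best model is an optimum weight spanning tree [3]. For larger cliques the problem is NP-hard [11], and one turns to heuristics and relaxations [9, 6].

Borgelt and Kruse [2] reach cliques of size 3 by adding edges to an optimal spanning tree. Their algorithm sees the data only through numbers $m(A,B)$ and $m(A,B\mid C)$, where the evaluation measure $m$ may be mutual information, $\chi^2$ or a possibilistic measure, among others. They note that it can miss a perfect model with cliques of size 3 (see [1]), and they propose larger cliques as future work.

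For finding a perfect *tree*, mutual information and $\chi^2$ are interchangeable [2], so one might blame the failure on the greedy search alone. We ask what any search could do with the same numbers, and find that the answer depends on the measure.

- For every analytic $f$-divergence that is finite at 0, other than mutual information, one table of values is compatible with all triangulations of a cycle as the perfect model. This extends to all larger clique sizes (Theorem 1).
- For $\chi^2$, the squared Hellinger distance and several other measures, the values do not improve on a blind guess in the worst case over finite domains (Theorem 2).
- In the possibilistic setting, no measure that is invariant under renaming values determines a perfect model with cliques of size 3 (Theorem 3).

These bounds hold for exact values and unlimited running time.

The closest lower bound we know is due to Korhonen, Fomin and Parviainen [5]. They show that yes/no independence tests need conditioning sets as large as the maximum pairwise connectivity of the graph. Numerical values can break that barrier, as mutual information does (Section 2). We show that the barrier survives for the other measures above. Classical characterizations of Shannon's measures [4] show that identities such as the chain rule fail for other measures, which leaves open whether their values can be used in some other way.

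## 2 Evaluation Measures

All attributes have finite domains. A graph is an *independence map* of a distribution if separation implies conditional independence. It is a *perfect map* if the converse holds as well.

Call a function $f$ on $(0,\infty)$ *admissible* if it is convex, real analytic and not affine, satisfies $f(1)=0$, and has a finite limit $f(0)$. A *test* $c=(u,v\mid S)$ consists of two attributes and a set $S$ of others. Its *order* is $|S|$. Let $P_c$ be the marginal of $P$ on these attributes and let $P'_c(a,b,s)=P(a\mid s)P(b\mid s)P(s)$. The *value* of the test is

$$m_f(P;c)=\sum P'_c\, f(P_c/P'_c),$$

summed over the support of $P'_c$. For orders 0 and 1 these are the marginal and conditional forms used in [2]. The functions $t\log_2t$, $t^2-1$ and $(\sqrt t-1)^2$ give mutual information, $\chi^2$ and the squared Hellinger distance. We say that $f$ is of *Shannon type* if $f(t)=a\,t\log t+b(t-1)$.

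The attributes of a graph $H$ with hypertree structure can be ordered so that the earlier neighbors $\mathrm{pa}(v)$ of each $v$ form a clique. The expected log-likelihood advantage of $H$ over the edgeless graph is

$$\mathrm{gain}_P(H)=\sum_v I(v;\mathrm{pa}(v)),$$

where $I$ is mutual information in bits. Let $\mathrm{tc}(P)$, the total correlation, be the gain of the complete graph. Then $\mathrm{tc}(P)-\mathrm{gain}_P(H)$ is the least Kullback–Leibler divergence from $P$ to a distribution that factorizes over $H$ [9, 11].

Suppose that $P$ has a perfect map $G$ with hypertree structure and cliques of size at most $k+1$. There are two standard ways to find $G$.

1. *Order $k$ suffices for every admissible $f$.* Two attributes are non-adjacent exactly if some test of order at most $k$ on them has value 0.
2. *Order $k-1$ suffices for mutual information.* By the chain rule, these values determine the gain of every $H$ with cliques of size at most $k+1$. The gain equals $\mathrm{tc}(P)$ exactly if $H\supseteq G$, so $G$ is the smallest maximizer.

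We shall use two constructions. In the *product* $P\otimes Q$ each attribute takes a pair of values, drawn independently from $P$ and $Q$. A conditional independence holds in the product exactly if it holds in both factors. Gain and total correlation are additive.

The *Ising model* $J_{G,\varepsilon}$ is proportional to $\exp(\varepsilon\sum_{uv\in G}\sigma_u\sigma_v)$ with $\sigma_v=\pm1$. Its one-dimensional marginals are uniform, and $G$ is its perfect map for all small $\varepsilon>0$. To see the latter, fix the values on a set $S$ and expand the covariance of $\sigma_u$ and $\sigma_v$ in $\varepsilon$. The coefficients are sums of joint cumulants under the uniform distribution, and these vanish unless the edges involved connect $u$ to $v$. If $u$ and $v$ have distance $r$ in $G-S$, the leading term is therefore $\varepsilon^r$ times the number of shortest paths.

## 3 Hiding Edges

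Fix $k\ge2$ and $n\ge4$. Let $G_0$ be a cycle on a set $U$ of $n$ attributes, and let $R$ be a set of $k-2$ further attributes. For a graph $G$ on $U$, let $G^+$ be obtained by adding $R$ and joining each member of $R$ to all other attributes. If $G$ triangulates the cycle, then $G^+$ has hypertree structure with cliques of size $k+1$. The setting of [2] is $k=2$, where $G^+=G$.

**Theorem 1:** Let $f$ be admissible and not of Shannon type. There are strictly positive distributions $P_G$ on common finite domains, one for every graph $G\supseteq G_0$ on $U$, such that $G^+$ is the perfect map of $P_G$ and, for every test $c$ of order at most $k-1$, the value $m_f(P_G;c)$ does not depend on $G$.

The idea is to show that models on the bare cycle can move all test values independently of each other. Weak chords can then be added, and their effect on the values can be cancelled by retuning the cycle. We use rank-one expansions of bivariate densities in the manner of Lancaster [7]. Monomials in $t-1$ and products of independent copies also appear in Robertson's study [10] of a different question about $f$-divergences.

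The first lemma isolates the difference between $f$ and mutual information. Write

$$F(x,y,z)=(1+z)\,f\!\left(\frac{(1+x)(1+y)}{1+z}\right)=\sum_{p,q,r\ge0}e_{p,q,r}\,x^py^qz^r .$$

**Lemma 1:** If $f$ is admissible and not of Shannon type, then

1. $e_{p,q,1}\ne0$ for some $p,q\ge2$;
2. $e_{p,q,0}\ne0$ for some $p,q\ge2$;
3. $e_{p,0,1}\ne0$ for some $p\ge2$.

**Proof:** Put $g(t)=f(t)-tf'(t)$, so that $g'=-tf''$. The coefficients of $z^0$ and $z^1$ in $F$ are $f(t)$ and $g(t)$ at $t=(1+x)(1+y)$. For any smooth $\psi$ we have $\partial_x^2\partial_y^2\,\psi(t)=(t^2\psi'')''$.

By analyticity, failure of (2) gives $(t^2f'')''=0$ on $(0,\infty)$, and failure of (1) or (3) gives $(t^2g'')''=0$. In all cases $tf''(t)=c_1\ln t+c_2/t+c_3$. Up to an affine function, then,

$$f(t)=\tfrac{c_1}{2}\,t\ln^2t+(c_3-c_1)\,t\ln t-c_2\ln t.$$

Finiteness at 0 forces $c_2=0$. Convexity then requires $c_1\ln t+c_3\ge0$ for all $t$, so $c_1=0$. Thus $f$ is of Shannon type. □

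Consider strictly positive distributions on $U$ in which all attributes have the same domain and are uniformly distributed. Let $L_W$ be the density of the marginal on $W$ with respect to the uniform distribution, and let $E$ denote the uniform average. Define

$$M_{uv}=E\,f(L_{uv}),\qquad C_{uv|w}=E\left[L_{uw}L_{vw}\,f\!\left(\frac{L_{uvw}}{L_{uw}L_{vw}}\right)\right],$$

$$T_{uvw}=E\,f(L_{uvw}),\qquad D_{v|uw}=E\left[L_{uw}\,f\!\left(\frac{L_{uvw}}{L_{uw}}\right)\right].$$

Here $M$ and $C$ are the test values of orders 0 and 1, while $D$ and $T$ are needed only for $k>2$. Each triple has seven functionals: three $C$, three $D$ and one $T$.

A *list* $\Phi$ is a vector of $d$ such functionals, each formed with its own admissible function not of Shannon type. We require that each of the seven functionals of a triple occurs at most once. A pair may occur several times, provided that its functions are linearly independent modulo $t-1$.

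**Lemma 2:** For every list $\Phi$ there are a closed cube $\Xi\subset\mathbb R^d$ of positive side length and a continuous family $(P_\xi)_{\xi\in\Xi}$ with $\Phi(P_\xi)=\xi$. The $P_\xi$ are strictly positive, have a common domain and uniform one-dimensional marginals, and factorize over $G_0$.

**Proof:** *Step 1: probes.* Delete one edge of $G_0$ and choose an integer $a_v>d$ for every attribute. On a domain of suitable size, let $\varphi_v$ equal $a_v$ on a fraction $1/(a_v(a_v+1))$ of the values, $-1$ on a fraction $1/(a_v+1)$, and 0 elsewhere. Its support is a fraction $1/a_v<1/d$ of the domain. Its moments are $\mu_0=1$ and

$$\mu_l(a_v)=\frac{a_v^{\,l-1}+(-1)^l}{a_v+1}\qquad(l\ge1).$$

Thus $\mu_1=0$ and $\mu_2=1$. For $l\ge2$ the moment is positive and is a polynomial of degree $l-2$ in $a_v$. In particular, $1,\mu_3,\mu_4,\dots$ are linearly independent functions of $a_v$.

A *probe* is the distribution with density $\prod(1+\theta_{uv}\varphi_u\varphi_v)$, where the product runs over the remaining path. Its parameters $\theta$ range over a small box around 0 in which all factors are positive. Summing out an inner attribute of the path multiplies the two adjacent parameters.

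*Step 2: no nontrivial linear combination of the functionals in $\Phi$ vanishes on all probes.* Suppose that a combination vanishes. Take any ordered triple $u,v,w$ and delete an edge so that $v$ lies between $u$ and $w$ on the path. Let $s$ be the product of the parameters from $u$ to $v$, and $t$ the product from $v$ to $w$. Consider the monomial $s^it^j$ in $\theta$, where $i,j\ge2$.

A functional on a set $W$ is a power series in the parameter products between consecutive members of $W$. It can therefore contain $s^it^j$ only if $u,w\in W$, and its coefficients can depend on $a_v$ only if $v\in W$. Hence the total contribution of the functionals on $\{u,v,w\}$ to this monomial is independent of $a_v$.

With $X,Y,Z=\varphi_u,\varphi_v,\varphi_w$ we have

$$L_{uv}=1+sXY,\quad L_{vw}=1+tYZ,\quad L_{uw}=1+stXZ,\quad L_{uvw}=L_{uv}L_{vw}.$$

So $C_{uw|v}=0$, while $D_{u|vw}$ involves only $s$ and $D_{w|uv}$ only $t$. The other four functionals are shown below. The last column is the coefficient of $s^it^j$ divided by $\mu_i(a_u)\mu_j(a_w)$. In it $\mu_l$ stands for $\mu_l(a_v)$, terms with a negative index are zero, and $F$ and $e$ belong to the function of that row.

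| Functional | Value on the probe | Coefficient |
|---|---|---|
| $D_{v\mid uw}$ | $E\,F(sXY,tYZ,stXZ)$ | $\sum_r e_{i-r,j-r,r}\,\mu_{i+j-2r}$ |
| $T_{uvw}$ | $E\,F(sXY,tYZ,0)$ | $e_{i,j,0}\,\mu_{i+j}$ |
| $C_{uv\mid w}$ | $E[(1+tYZ)F(sXY,0,stXZ)]$ | $e_{i-j,0,j}\,\mu_{i-j}+e_{i-j+1,0,j-1}\,\mu_{i-j+2}$ |
| $C_{vw\mid u}$ | $E[(1+sXY)F(0,tYZ,stXZ)]$ | $e_{0,j-i,i}\,\mu_{j-i}+e_{0,j-i+1,i-1}\,\mu_{j-i+2}$ |

For each $l\ge3$ the terms in $\mu_l$ must cancel. We treat the first three rows in turn, skipping any that is not in the list.

- Take $p,q$ from Lemma 1(1) and $(i,j)=(p+1,q+1)$. Since $p+q>|p-q|+2$, only the first row contains $\mu_{p+q}$. So $D_{v|uw}$ has weight 0.
- Take $p,q$ from Lemma 1(2) and $(i,j)=(p,q)$. Of the remaining rows, only the second contains $\mu_{p+q}$. So $T_{uvw}$ has weight 0.
- Take $p$ from Lemma 1(3) and $(i,j)=(p+1,2)$. Of the last two rows, only the third contains $\mu_{p+1}$. So $C_{uv|w}$ has weight 0.

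The ordered triple was arbitrary, so only pair functionals remain. Those of a pair $u,v$ add up to $E\,\psi(1+sXY)$ for an analytic $\psi$. Unless all their weights vanish, $\psi$ has a nonzero Taylor coefficient at 1 of some order $i\ge2$. This yields a nonzero multiple of $s^i$, which no other pair can cancel.

*Step 3: superposition.* Since $\Phi=0$ at $\theta=0$, Step 2 shows that the vectors $\partial\Phi/\partial\theta_{uv}$, over all probes and parameter values, span $\mathbb R^d$. Choose $d$ probes, each with one free parameter, whose derivative vectors are independent.

Split a common domain into $d$ equal blocks and place the functions $\varphi^j_v$ of probe $j$ inside block $j$. Set $\theta^j=0$ on the edge deleted in probe $j$, and define

$$L=\prod_{uv\in G_0}\Big(1+\sum_{j=1}^d\theta^j_{uv}\,\varphi^j_u\varphi^j_v\Big).$$

At any point at most one term of each sum is nonzero, so $L>0$. For fixed $v$ the $\varphi_v^j$ are orthonormal with mean 0. Summing out $v$ therefore leaves an expression of the same form on a shorter cycle, with the adjacent parameters multiplied separately for each $j$. Every probe has a zero parameter, so summing out all attributes but one gives 1. Thus $L$ is a density with uniform one-dimensional marginals.

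In a marginal on at most three attributes, the terms of probe $j$ vanish unless two coordinates lie in block $j$. At any point this happens for at most one $j$. Since $f(1)=0$, the integrand of each functional is the sum of its integrands for the individual probes. Hence $\Phi(L)$ is the sum of the values of $\Phi$ on the $d$ probes. Its Jacobian in the free parameters is invertible, and the inverse function theorem completes the proof. □

Let $\xi^*$ be the center of $\Xi$ and $\rho$ half its side length. We shall use the following consequence of Brouwer's theorem, applied to $\xi\mapsto\xi^*+\xi-\Psi(\xi)$:

$(*)$ If $\Psi:\Xi\to\mathbb R^d$ is continuous and $\|\Psi(\xi)-\xi\|_\infty\le\rho$ on $\Xi$, then $\Psi$ takes the value $\xi^*$.

**Proof of Theorem 1:** *A common background.* Let $J=J_{G_0^+,\varepsilon_0}$. For each test $c$ put

$$f_c(t)=\sum J'_c\,\big[f(tJ_c/J'_c)-f(J_c/J'_c)\big].$$

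Then every distribution $P$ on $U\cup R$ satisfies

$$m_f(P\otimes J;c)=m_{f_c}(P;c)+m_f(J;c).\tag{1}$$

Each $f_c$ is convex, analytic, finite at 0 and zero at 1. As $\varepsilon_0\to0$, the function $(tf_c'')'$ tends pointwise to $(tf'')'$, which is not identically zero. Fix $\varepsilon_0>0$ so small that $G_0^+$ is the perfect map of $J$ and all $f_c$ are admissible and not of Shannon type.

*Reduction to three attributes.* We use additive secret sharing. Let $Q$ be a distribution on $U$ of the kind considered before Lemma 2, and identify the domain with a cyclic group $\Gamma$. Define $\hat Q$ on $U\cup R$ as follows. Draw $x$ from $Q$, give each attribute in $R$ an independent uniform value in $\Gamma^U$, and let the attributes of $U$ show $x$ plus the sum of these values.

A marginal of $\hat Q$ that omits a member of $R$ is uniform. The marginal on $W\cup R$, for $W\subseteq U$, has density $L_W$ with shifted arguments. A test of order at most $k-1$ thus has value 0 unless its attributes form a set $W\cup R$ with $|W|\in\{2,3\}$.

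For $|W|=2$, the value $m_{f_c}(\hat Q;c)$ is a functional $M$ of $Q$. For $|W|=3$ it is $C$, $D$ or $T$, according to whether two, one or none of the two tested attributes lie in $U$. Tests that give the same functional of a triple differ only by a permutation of $R$, so they have the same $f_c$.

For each pair, keep a maximal family of its functions $f_c$ that is independent modulo $t-1$. Since $E(L_{uv}-1)=0$, the discarded functionals are linear combinations of those kept. Together with (1), this gives a list $\Phi$ such that $\Phi(Q)$ determines all values $m_f(\hat Q\otimes J;c)$ of order at most $k-1$.

*Adding the chords.* Apply Lemma 2 to $\Phi$. As $\varepsilon\to0$, the vector $\Phi(P_\xi\otimes J_{G,\varepsilon})$ tends to $\xi$ uniformly on $\Xi$. For small $\varepsilon>0$, statement $(*)$ gives a point $\xi$ such that $Q_G=P_\xi\otimes J_{G,\varepsilon}$ satisfies $\Phi(Q_G)=\xi^*$. The perfect map of $Q_G$ is $G$. Put $P_G=\hat Q_G\otimes J$. These distributions are strictly positive and have the same test values.

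Finally, $P_G$ factorizes over $G^+$. Conversely, suppose that $u$ and $v$ are independent given $S$ in $P_G$. They are then independent in $J$, which forces $u,v\in U$ and $R\subseteq S$. They are also independent in $\hat Q_G$, and hence in $Q_G$ given $S\setminus R$. So $S$ separates them in $G^+$. □

Theorem 1 shows that order $k$ in Section 2 is necessary for every admissible measure not of Shannon type. An algorithm that sees only the domains and the values of lower order receives the same input for all triangulations of $G_0$. This has three consequences.

- On one of them it finds the perfect map with probability at most the reciprocal of the Catalan number $\frac1{n-1}\binom{2n-4}{n-2}$.
- If it must always return an independence map, it must return the complete graph, because every chord lies in some triangulation.
- If it returns hypertree structures with cliques of size at most $K$, it uses at most $(K-1)n$ of the $n(n-3)/2$ chords. On some triangulation its output is therefore an independence map with probability at most $2(K-1)/(n-3)$.

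The domains in Theorem 1 depend on $n$. However, $j$ independent copies of the case $n=4$, on disjoint sets of attributes, give $2^j$ indistinguishable perfect maps with domain sizes that do not depend on $j$.

## 4 Loss of Fit

The chords hidden so far are weak, so missing them may cost little. For many measures, however, almost all of the dependence can be hidden. We take $k=2$, as in [2].

For $n\ge4$ and $3\le K\le n$, put

$$\beta(n,K)=\binom n3^{-1}\sum_{i=0}^{n-1}\binom{\min(i,K-1)}2 .$$

The sum is the largest number of triangles in a hypertree structure with cliques of size at most $K$. It is attained by joining the $i$-th and $j$-th attributes whenever $|i-j|<K$. In particular, $\beta(n,3)=6/(n(n-1))$.

**Theorem 2:** Let $f(t)=t^\alpha-1$ with $\alpha>1$, or let $f$ be admissible with $f(t)=o(t\log t)$ as $t\to\infty$. Consider all distributions $P$ on $n$ attributes, with arbitrary finite domains and zero probabilities allowed, that have $\mathrm{tc}(P)>0$ and a perfect map with hypertree structure and cliques of size at most 3. Let a randomized algorithm see the domains and all values of orders 0 and 1, and return a hypertree structure $H$ with cliques of size at most $K$. The best possible guarantee on the expectation of $\mathrm{gain}_P(H)/\mathrm{tc}(P)$ is exactly $\beta(n,K)$. It is attained by an algorithm that ignores its input.

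This covers $\chi^2$, the squared Hellinger distance and the Jensen–Shannon divergence. With mutual information the best guarantee is 1, by Section 2.

**Proof:** *The guess.* Let $H$ be the extremal graph above with its attributes permuted at random. Every set of at most three attributes is complete in $H$ with probability at least $\beta(n,K)$.

Write $\mathrm{tc}(P)=\sum_vI(v;\mathrm{pa}(v))$ using the perfect map, and let $A$ be the set of those $v$ for which $\{v\}\cup\mathrm{pa}(v)$ is complete in $H$. The distribution $\prod_{v\in A}P(v\mid\mathrm{pa}(v))\prod_{v\notin A}P(v)$ factorizes over $H$. Therefore $\mathrm{gain}_P(H)\ge\sum_{v\in A}I(v;\mathrm{pa}(v))$, and the guarantee follows by taking expectations.

*The matching bound.* As in hardness proofs for this problem [11], we place the dependence in a parity. For a triple $\Delta$, define $\Pi_\Delta$ on the domain $\mathbb Z_N\cup\{\star\}$ as follows. With probability $\delta$ the attributes of $\Delta$ take uniformly random residues with sum 0, and otherwise they all equal $\star$. The other attributes always equal $\star$.

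We have $\mathrm{tc}(\Pi_\Delta)\ge\delta\log_2N$. Any two attributes of $\Delta$ share at most one bit, so a graph in which $\Delta$ is not a triangle gains at most 2. Choose a triangulation $G_\Delta$ of $G_0$ that contains $\Delta$ as a triangle.

For every integer $\Lambda\ge1$ we shall construct distributions $P_\Delta=\Pi_\Delta\otimes Q_\Delta$ on common domains such that

- $\delta\log_2N=\Lambda$;
- $\mathrm{tc}(Q_\Delta)\le b$, where $b$ does not depend on $\Lambda$;
- $G_\Delta$ is the perfect map of $P_\Delta$;
- the values of orders 0 and 1 do not depend on $\Delta$.

The output distribution of an algorithm is then the same for all $\Delta$. So some $\Delta$ is a triangle of the output with probability at most $\beta(n,K)$. On $P_\Delta$ the expected ratio is at most $\beta(n,K)+(b+2)/\Lambda$, and $\Lambda$ is arbitrary.

For the construction, apply Lemma 2 to the list of all $M$ and $C$ formed with $f$. Then $m_f(P_\xi;c)=\xi_c$. Let $\nu$ be the domain size of $P_\xi$.

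*Case $f(t)=o(t\log t)$.* Put $\delta=\Lambda/\log_2N$ and $Q_\Delta=P_\xi\otimes J_{G_\Delta,\varepsilon}$, so that we may take $b=n\log_2(2\nu)$. For $\Pi=\Pi_\Delta$, the ratio $\Pi_c/\Pi'_c$ is 1 unless both tested attributes lie in $\Delta$. If they do, it has one of two laws under $\Pi'_c$.

- If the third member of $\Delta$ is the condition, it takes the values $1,\,N,\,0$ with weights $1-\delta,\ \delta/N,\ \delta(1-1/N)$.
- Otherwise it takes the values $1/(1-\delta),\,1/\delta,\,0$ with weights $(1-\delta)^2,\ \delta^2,\ 2\delta(1-\delta)$.

As $N\to\infty$, both $\delta f(Nx)/N$ and $\delta^2f(x/\delta)$ tend to 0, uniformly for $x$ in compact subsets of $(0,\infty)$. The corresponding ratios for $Q_\Delta$ stay in such a subset. Hence the vector of test values of $P_\Delta$ tends to $\xi$ uniformly as $N\to\infty$ and $\varepsilon\to0$. For large $N$ and small $\varepsilon>0$, statement $(*)$ lets us choose $\xi$ for each $\Delta$ so that this vector is $\xi^*$.

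*Case $f(t)=t^\alpha-1$.* Here $1+m_f=\sum P_c^\alpha(P'_c)^{1-\alpha}$ is multiplicative under products. Take $\delta=1$ and $N=2^\Lambda$, and fix a small $\varepsilon>0$.

Let $B_\xi$ draw all attributes from the $\ell$-fold product of $P_\xi$ with probability $\ell^{-2}$, and otherwise set them all to a new value. The cycle is an independence map of $B_\xi$, because every separating set is nonempty and reveals which case occurred. Direct summation gives $1+m_f(B_\xi;c)=h_c(\xi_c)$, where

$$h_c(x)=(1-\ell^{-2})^{\kappa}+\ell^{-2\kappa}(1+x)^\ell,$$

with $\kappa=2-\alpha$ for order 0 and $\kappa=1$ for order 1.

Test values are nonnegative on $\Xi$, so $\xi_c^*\ge\rho>0$. Consequently $h_c(\xi^*_c+\rho)/h_c(\xi_c^*)\to\infty$ as $\ell\to\infty$. For large $\ell$, the intermediate value theorem gives, for every $\Delta$ and $c$, a coordinate $\xi_c\in[\xi_c^*,\xi_c^*+\rho]$ with

$$h_c(\xi_c)\,\big(1+m_f(\Pi_\Delta\otimes J_{G_\Delta,\varepsilon};c)\big)=h_c(\xi_c^*+\rho).$$

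With $Q_\Delta=B_\xi\otimes J_{G_\Delta,\varepsilon}$, the test values of $P_\Delta$ do not depend on $\Delta$. For $\ell\ge\log_2\nu$, each attribute of $B_\xi$ has entropy at most $1+\ell^{-1}\log_2\nu\le2$, so we may take $b=3n$.

In both cases $G_\Delta$ is an independence map of every factor and a perfect map of the Ising factor. It is therefore the perfect map of $P_\Delta$. □

## 5 Possibilistic Networks

In the possibilistic setting nothing takes the place of mutual information. It suffices to consider relations, that is, possibility distributions with values 0 and 1. Marginals are then projections. Two attributes are independent given $S$ if, for each instantiation of $S$, their possible value pairs form a Cartesian product.

**Theorem 3:** There are two relations on four attributes, with eight values each, that have different perfect maps with hypertree structure and cliques of size 3, and whose projections to any three attributes agree up to a renaming of values. Hence no evaluation measure that is invariant under such renamings distinguishes them by values of orders 0 and 1.

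This includes the specificity gain, possibilistic mutual information and the possibilistic $\chi^2$ measure used in [2].

**Proof:** On binary attributes $A,B,C,D$ define, for $i,j\in\{0,1\}$,

$$R_{ij}=\{(0,0,c,d):c,d\in\{0,1\}\}\cup\{(1,0,0,0),\ (0,1,i,j)\}.$$

Let a star denote the exchange of $(A,B)$ with $(C,D)$, and let $+$ denote union after the domains of the summands have been made disjoint. The two relations are

$$V=R_{00}+R_{11}+R^*_{01}+R^*_{10},\qquad V'=R_{01}+R_{10}+R^*_{00}+R^*_{11}.$$

The projection of $R_{ij}$ to $ABC$ depends only on $i$, and that to $ABD$ only on $j$. Its projections to $ACD$ and $BCD$ depend on neither, up to renaming. So $R_{00}+R_{11}$ and $R_{01}+R_{10}$ agree up to renaming on each triple. By symmetry, so do $V$ and $V'$.

In $V$ no two attributes are marginally independent. An independence with a nonempty condition holds exactly if it holds in all four summands.

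Every $R_{ij}$ makes $C$ and $D$ independent given $A,B$. For $(i,j)\ne(0,0)$ it also makes $A$ and $B$ independent given $C,D$. Hence $C$ and $D$ are independent given $A,B$ in $V$.

The summand $R_{00}$ contains the zero tuple and all four unit tuples, and only $C$ and $D$ can equal 1 together in it. Every other pair is therefore dependent under every condition. Finally, $A$ and $B$ are dependent given $C=0$ in $R_{01}$ and given $D=0$ in $R_{10}$. The starred summands thus make $C$ and $D$ dependent given $A$ alone and given $B$ alone.

The perfect map of $V$ is therefore the complete graph without the edge $CD$. By symmetry, that of $V'$ is the complete graph without $AB$. □

## 6 Conclusions and Future Work

The freedom to choose the evaluation measure in learning perfect trees does not extend to larger cliques. With mutual information, the numbers available to the algorithm of [2] determine a perfect hypertree model with cliques of size 3, so a better search can find it. With any admissible $f$-divergence not of Shannon type, or any possibilistic measure invariant under renaming, the numbers themselves can be insufficient. For the probabilistic measures, conditioning on exactly one more attribute is necessary and sufficient at every clique size from 3 on.

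Our bounds concern algorithms that see measure values rather than the underlying tables. They do not cover the symmetric Gini index, which is not an $f$-divergence, or total variation, which is not analytic. The probabilistic examples also use large domains, and those of Theorem 2 contain zeros. It remains open whether $\chi^2$ determines the perfect model for binary attributes, and whether Theorem 2 holds for strictly positive distributions.
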